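# The Price of Anytime Replicability in Mean Estimation and Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms that read an i.i.d. stream and give an answer after every observation. Such an algorithm is *$\rho$-replicable* if two runs that share a random seed, but read independent streams, produce the same infinite sequence of answers with probability at least $1-\rho$. For the mean of a $d$-dimensional Gaussian, we determine up to universal constants which radii $w(t)$ a replicable confidence sequence can have. Apart from the classical fixed-time requirement, the only condition is $\sum_t t^{-3/2}/w(t)\lesssim\rho/d$. Convergence of this series also governs a zero–one law that replaces the law of the iterated logarithm: even the rate $\ln t\,\ln\ln t/\sqrt t$ is unattainable. It follows that the minimax regret of replicable prediction under the squared loss is $\Theta(d^2\ln^3T/\rho^2)$. Learning a finite class behaves differently. For $N$ hypotheses and any $\eta>0$, we give a replicable agnostic learner whose excess risk, at all times simultaneously, is at most $(1+\eta)\sqrt{2\ln\ln(et)/t}+O_\eta(\ln N/(\rho\sqrt t))$. The constant $\sqrt2$ and the order of the second term are both optimal.

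## 1 Introduction

We study a sequential version of the replicability requirement of Impagliazzo et al. (2022). An algorithm receives independent and identically distributed (i.i.d.) observations one at a time, with no horizon. After each observation it outputs either an estimate of the mean or a hypothesis from a given class. A second run, on fresh data and with the same seed, should reproduce *all* the outputs of the first. We ask how quickly the error of such an algorithm can decrease.

Without replicability, a guarantee at all times costs only a factor $\sqrt{\ln\ln t}$ over the fixed-time rate $1/\sqrt t$. With replicability, the available method is to run a fixed-time algorithm at times $1,2,4,\ldots$ and divide $\rho$ among the runs. The error scales as $1/\rho$, so this loses more than a factor $\ln t$. We show that the loss is unavoidable in estimation and can be removed in learning.

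### 1.1 Motivation

Consider a laboratory that monitors a long experiment and regularly publishes (a) a confidence interval for an effect and (b) the treatment it currently recommends. Readers act on these interim reports. An auditor who repeats the experiment would therefore like to recover the whole record of reports. Task (a) is estimation and task (b) is learning. Our results say how much accuracy the laboratory must give up to pass the audit in each case.

### 1.2 Related Works

Confidence sequences go back to Darling and Robbins (1967). Howard et al. (2021) give a modern treatment, including the use of geometrically spaced epochs. The necessity of the iterated logarithm is due to Farrell (1964). Pace and Salvan (2020) connect confidence sequences to a different notion of replicability, under which intervals need only overlap.

Impagliazzo et al. (2022) showed that replicably estimating a coin's bias to accuracy $\epsilon$ takes about $1/(\rho\epsilon)^2$ samples. Hopkins et al. (2024) related replicable mean estimation to tilings of small surface area, and obtained the rate $d^2/(\rho\epsilon)^2$ up to logarithmic factors. Their lower bound applies isoperimetry at one scale, and our converse builds on that idea. The new difficulty is to show that the costs at infinitely many scales add up, even though an algorithm may reuse its data and its seed.

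For a class of $N$ hypotheses, Bun et al. (2023) return the first hypothesis in a random order whose empirical risk is below a random threshold. Their sample complexity is $(\ln N)^2/(\rho\epsilon)^2$ up to logarithmic factors in the replicability and confidence parameters. They also show that a nearly quadratic dependence on $\ln N$ is necessary. We use the same kind of selection rule. Our analysis over time adapts the telescoping argument of Fakcharoenphol, Rao and Talwar (2004) for the random partitions of Călinescu, Karloff and Rabani (2001).

Replicability of a sequence of decisions has been studied for bandits (Esfandiari et al. 2023; Komiyama et al. 2024) and for online learning (Ahmadi, Bhandari and Blum 2024), over a finite horizon. Esfandiari et al. already improve on the naive union bound over batches for arm elimination, with a cost polynomial in the number of arms. To our knowledge, the optimal anytime rates were not known for either of our tasks.

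### 1.3 Contributions

- We characterise the radii of replicable confidence sequences, up to universal constants, in every dimension (Theorems 1 and 2). The algorithm is assembled from known parts. The contribution is the converse.
- We prove a zero–one law for the almost sure rate of any estimator whose runs eventually agree (Theorem 3). We also find the minimax regret of replicable prediction under the squared loss (Theorem 4).
- We give an anytime replicable learner for finite classes in which no growing function of $t$ multiplies $\ln N/\rho$ (Theorem 5). This removes the factor $\ln t$ lost by repeating a fixed-time learner.
- We prove matching lower bounds for learning (Theorem 6). In particular, replicability forces the iterated logarithm even if accuracy is required only at each time separately.

## 2 Notations and Problem Setup

We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a finite set. The observations $X_1,X_2,\ldots$ are i.i.d. with an unknown law $P$.

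### 2.1 Anytime Replicability

An *algorithm* consists of a seed $\xi$, independent of the data, and measurable maps giving the outputs $\theta_t=f_t(X_1,\ldots,X_t,\xi)$. Let $\theta_t'$ be the outputs for the same seed and an independent stream from $P$. For $\rho\in(0,1)$, the algorithm is *$\rho$-replicable* over a family of laws if every $P$ in the family satisfies
$$\mathbb P(\theta_t=\theta_t'\text{ for all }t\ge1)\ge1-\rho .$$

### 2.2 Problem Instances

In *estimation*, $P$ has mean $\mu\in\mathbb R^d$ and $\theta_t\in\mathbb R^d$. The *Gaussian family* is $\{\mathcal N(\mu,I_d):\mu\in\mathbb R^d\}$. The mean of the first $t$ observations is $\bar X_t$.

In *learning*, we are given a class $\mathcal H$ of size $N\ge2$ and a loss $\ell(h,x)\in[0,1]$, and $P$ is arbitrary. The output is written $h_t\in\mathcal H$. The risk is $L(h)=\mathbb E\,\ell(h,X_1)$, and the excess risk is $\Delta(h)=L(h)-\min_gL(g)$.

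### 2.3 Objective

Let $w:\mathbb N\to(0,\infty]$. An estimator gives a *confidence sequence of radius $w$ and level $\delta$* if
$$\mathbb P(|\theta_t-\mu|\le w(t)\text{ for all }t)\ge1-\delta .$$
We seek the radii that replicable estimators can attain, and the analogous bounds on $\Delta(h_t)$. For estimation, the answer is expressed through
$$S(w)=\sum_{t\ge1}\frac1{t^{3/2}\,w(t)},\qquad\text{where }1/\infty=0 .$$

## 3 The Algorithms RepTrack and RepSelect

Both algorithms change their output only at sparse update times.

### 3.1 Algorithm-Specific Notations

RepTrack takes a non-increasing radius $w$. Let $t_1$ be the first time at which $w$ is finite. Let $t_{k+1}$ be the first time with $w(t)\le w(t_k)/2$, if one exists. Put $r_k=w(t_k)/4$. The seed is a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$, whose points have a location and an arrival time. Let $\mathrm{Round}_r(x)$ be the location of the earliest point located within distance $r$ of $x$. This is the ball partition of Charikar et al. (1998).

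RepSelect takes $\rho$ and a parameter $\eta\in(0,1]$. Its update times are $n_1=1$ and $n_{j+1}=\lceil(1+\eta)n_j\rceil$. Put
$$A=\frac{1024\ln N}{\eta^3\rho},\qquad a_j=A+\sqrt{2(1+\eta)\ln j},\qquad\sigma_j=\frac1{\sqrt{n_j}},\qquad R_j=a_j\sigma_j .$$
Let $\hat L_j$ be the empirical risk on the first $n_j$ observations, and let $\hat\Delta_j(h)=\hat L_j(h)-\min_g\hat L_j(g)$. The seed consists of a uniformly random order on $\mathcal H$ and independent thresholds $u_j$, with $u_j$ uniform on $[(1+2\eta)R_j,(1+3\eta)R_j]$.

### 3.2 Algorithm Description

*RepTrack.* Output $0$ before time $t_1$. At time $t_k$, compute $\mathrm{Round}_{r_k}(\bar X_{t_k})$ and output it until the next update.

*RepSelect.* At time $n_j$, form the set $\mathcal C_j=\{h:\hat\Delta_j(h)\le u_j\}$. Output its first element in the random order until the next update.

**Remark 1.** RepSelect never computes a replicable estimate of the optimal risk. This matters, because tracking a real parameter replicably incurs the factor $\ln t$ that we want to avoid.

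## 4 Performance Analysis

This section states the results and explains the main steps. Full proofs are in the supplementary material.

### 4.1 Performance of RepTrack

**Theorem 1.** *Let $w$ be non-increasing with $S(w)\le\rho/(8d)$. Over all laws with covariance at most $I_d$, RepTrack is $\rho$-replicable and satisfies $\mathbb E|\theta_t-\mu|^2\le w(t)^2$ for every $t$. If also $w(t)\ge16\sqrt{\ln(1/\delta)/t}$ for every $t$, then on the Gaussian family it gives a confidence sequence of radius $w$ and level $\delta$.*

Both conditions are necessary, even under a weaker accuracy requirement.

**Theorem 2.** *Let $\rho,\delta\le1/16$. Suppose that an estimator is $\rho$-replicable over the Gaussian family, and that $\mathbb P(|\theta_t-\mu|>w(t))\le\delta$ for each $t$ and $\mu$. Then*
$$S(w)\le\frac{64\rho}d\qquad\text{and}\qquad w(t)\ge\frac13\sqrt{\frac{\ln(1/\delta)}t}\quad\text{for all }t .$$

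The proof fixes the seed and considers the set $G$ of means at which one output sequence has probability at least $3/4$. At time $t$, this set splits into cells that are at distance of order $1/\sqrt t$ from one another. We enlarge $G$ gradually. While the enlargement is of order $1/\sqrt t$, the cells of time $t$ remain disjoint, and the Brunn–Minkowski inequality makes their volume grow at a relative rate of order at least $d/w(t)$. Different times contribute disjoint shells, so the gains add. But $G$ already fills a $1-O(\rho)$ fraction of the space.

**Remark 2.** Ignoring the term in $\delta$, the theorems have the following special cases.

- Accuracy $\epsilon$ from time $n$ onwards requires $n\asymp d^2/(\rho\epsilon)^2$, which is the fixed-time rate.
- Radius $b/\sqrt t$ at all times $t\le T$ requires $b\asymp d\ln(eT)/\rho$.
- Without a horizon, a radius of order $d\ln t\,(\ln\ln t)^p/(\rho\sqrt t)$ is attainable if and only if $p>1$.

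**Remark 3.** The converse does not depend on the two runs updating at the same moments. Suppose that a procedure announces balls at data-dependent times, and that two runs give the same list with probability $1-\rho$. Suppose also that, with probability $1-\delta$, every ball contains $\mu$ and a ball of radius at most $w(t)$ has appeared by every time $t$. Let $\theta_t$ be the centre of the first such ball, or $0$ if there is none. This estimator is $(\rho+2\delta)$-replicable. Hence $S(w)\le64(\rho+2\delta)/d$ whenever $\rho+2\delta\le1/16$.

The same series decides which almost sure rates are possible.

**Theorem 3.** *Let $w$ be finite and non-increasing, with $w(t)\to0$. On the Gaussian family, let $\mathcal E$ be the event that $\theta_t=\theta_t'$ and $|\theta_t-\mu|\le w(t)$ for all sufficiently large $t$.*

*(a) If $S(w)<\infty$, then RepTrack has $\mathbb P(\mathcal E)=1$ for every $\mu$.*

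*(b) If $S(w)=\infty$, then every estimator has $\mathbb P(\mathcal E)=0$ for Lebesgue-almost every $\mu$.*

Part (b) applies to every constant multiple of $w$. So for almost every $\mu$, almost surely on the event that the runs eventually agree,
$$\limsup_{t\to\infty}\frac{\sqrt t\,|\theta_t-\mu|}{\ln t\,\ln\ln t}=\infty .$$

Next, use $\theta_t$ to predict $X_{t+1}$ under the squared loss. The expected regret against the true mean is $\mathrm{Reg}_T=\sum_{t\le T}\mathbb E|\theta_t-\mu|^2$. Put $\lambda_T=\sum_{t\le T}1/t$. On the Gaussian family, the sample mean has regret $d\lambda_T$.

**Theorem 4.** *Let $\rho\le1/16$. On the Gaussian family, with the infimum taken over $\rho$-replicable estimators that may depend on $T$,*
$$2^{-14}\,\frac{d^2\lambda_T^3}{\rho^2}\le\inf\,\sup_\mu\mathrm{Reg}_T\le576\,\frac{d^2\lambda_T^3}{\rho^2}.$$
*For Bernoulli observations and $T\ge\rho^{-4}$, the minimax regret is $\Theta(\ln^3T/\rho^2)$.*

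### 4.2 Performance of RepSelect

**Theorem 5.** *RepSelect is $\rho$-replicable over all laws. Define*
$$\bar\epsilon(t)=(1+7\eta)\sqrt{\frac{2\ln\ln(et)}t}+\frac{6A}{\sqrt t}.$$
*With probability at least $1-\rho/2$, we have $\Delta(h_t)\le\bar\epsilon(t)$ for all $t$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta(h_t)\le2\bar\epsilon(t)+2\sqrt{\ln(1/\delta)/t}\qquad\text{for all }t .$$

Let $V(x)$ count the hypotheses with excess risk at most $x$. The proof bounds the probability of disagreement at update $j$ by the growth of $\ln V$ near the scale $R_j$, divided by $a_j$. Over all scales, $\ln V$ grows by at most $\ln N$. Infinitely many updates therefore cost about as much as one. An estimator has no such finite budget, since it must separate new means at every scale.

**Theorem 6.** *Consider learners that are $\rho$-replicable over all laws and satisfy $\mathbb P(\Delta(h_t)>\epsilon(t))\le\delta$ for each $t$ and each law.*

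*(a) There is a problem with $N=2$ on which, if $\rho+2\delta<1$, every such learner has*
$$\limsup_{t\to\infty}\frac{\epsilon(t)}{\sqrt{2\ln\ln t/t}}\ge1 .$$

*(b) There are universal constants $c>0$ and $N_0$ such that, for each $N\ge N_0$, some problem with $N$ hypotheses has the following property. If $\rho\le1/16$ and $\delta\le1/8$, every such learner has*
$$\epsilon(t)\ge\frac{c\ln N}{\rho\sqrt t}\qquad\text{for all }t\ge\frac{(\ln N)^3}{\rho^2}.$$

**Remark 4.** In part (a), accuracy is required only at each time separately. Empirical risk minimisation meets that requirement with $\epsilon(t)=O(\sqrt{\ln(2/\delta)/t})$. The iterated logarithm is thus caused by replicability itself. Since $\eta$ is arbitrary, Theorem 5 shows that the constant in (a) is sharp.

## 5 Summary and Future Work

We determined the price of replicating an entire sequence of answers in two basic problems. In mean estimation it is given by the series $S(w)$ and exceeds a factor $\ln t$. In learning a finite class it is an additive iterated-logarithm term. We have not found the sharp constant in the condition on $S(w)$. We have also not addressed computation: the rounding step is not claimed to be efficient in $d$, and RepSelect scans the whole class. A natural next question is which infinite classes can avoid the factor $\ln t$.

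---

# Supplementary Material

We write $\mathrm{vol}$ for Lebesgue outer measure and $\omega_d$ for the volume of the unit ball, with $\omega_0=1$. The open $s$-neighbourhood of a set $G$ is $G^s$. We use the following standard inequalities.

- *Brunn–Minkowski.* For nonempty open $U,W\subset\mathbb R^d$, we have $\mathrm{vol}(U+W)^{1/d}\ge\mathrm{vol}(U)^{1/d}+\mathrm{vol}(W)^{1/d}$.
- *McDiarmid.* If a function of $n$ independent variables changes by at most $c$ when one variable changes, then each one-sided deviation of size $x$ from its mean has probability at most $e^{-2x^2/(nc^2)}$.
- *Gaussian concentration.* For $Z\sim\mathcal N(0,I_d)$ and $x\ge0$, we have $\mathbb P(|Z|>\sqrt d+x)\le e^{-x^2/2}$.
- *Pinsker and Bretagnolle–Huber.* We have $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

### Proof of Theorem 1

The first lemma is the known guarantee for ball partitions. We include its proof to fix the constant.

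**Lemma 1.** *For all $x,x'$, we have $\mathbb P(\mathrm{Round}_r(x)\ne\mathrm{Round}_r(x'))\le\sqrt d\,|x-x'|/r$.*

*Proof.* Let $B,B'$ be the balls of radius $r$ about $x,x'$. The roundings differ only if the earliest point in $B\cup B'$ lies outside $B\cap B'$. This has probability at most $2\,\mathrm{vol}(B\setminus B')/\mathrm{vol}(B)$. Every line parallel to $x-x'$ meets $B\setminus B'$ in length at most $|x-x'|$, so
$$\mathrm{vol}(B\setminus B')\le\omega_{d-1}r^{d-1}|x-x'| .$$
It remains to check that $2\omega_{d-1}/\omega_d\le\sqrt d$. Equality holds for $d=1$. For $d\ge2$, the inequality $\Gamma(z+\frac12)\le\sqrt z\,\Gamma(z)$ gives $2\omega_{d-1}/\omega_d\le\sqrt{2(d+1)/\pi}\le\sqrt d$. ∎

*Proof of Theorem 1.* Put $z_k=r_k\sqrt{t_k}$. The values $w(t_k)$ at least halve at each step, so $\sum_{k:t_k\le t}1/w(t_k)\le2/w(t)$. Also $\sum_{t\ge n}t^{-3/2}\ge2/\sqrt n$. Exchanging the order of summation gives
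$$\sum_k\frac1{z_k}=\sum_k\frac4{w(t_k)\sqrt{t_k}}\le2\sum_k\sum_{t\ge t_k}\frac{t^{-3/2}}{w(t_k)}\le4S(w).\tag{1}$$
The sample means of the two runs at time $t_k$ are at expected distance at most $\sqrt{2d/t_k}$. By Lemma 1,
$$\mathbb P(\theta_{t_k}\ne\theta_{t_k}')\le\sqrt2\,d/z_k.\tag{2}$$
The assumption on $S(w)$ gives $\sum_k1/z_k\le\rho/(2d)$. Summing (2) proves replicability. We also obtain $z_k\ge2d$ for every $k$.

Let $t_k$ be the last update up to time $t$. Then $w(t)\ge2r_k$ and
$$|\theta_t-\mu|\le r_k+|\bar X_{t_k}-\mu|.\tag{3}$$
Since $\mathbb E|\bar X_{t_k}-\mu|^2\le d/t_k\le r_k^2$, the mean squared error is at most $4r_k^2\le w(t)^2$.

For Gaussian data, the second assumption gives $z_k^2\ge16\ln(1/\delta)$. Using $z_k\ge2\sqrt d$ and $ze^{-z^2/16}\le2$, we get
$$\mathbb P(|\bar X_{t_k}-\mu|>r_k)\le e^{-z_k^2/8}\le\delta e^{-z_k^2/16}\le2\delta/z_k .$$
These probabilities sum to at most $\delta$. Together with (3), this proves coverage. ∎

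### Proof of Theorem 2

We first prove a geometric statement, and then apply it to the typical outputs of an estimator.

**Lemma 2.** *Let $G\subset\mathbb R^d$ be bounded, let $\gamma>0$, and put $s_t=\gamma/\sqrt t$. For each $t\ge n$, let $y_t:G\to\mathbb R^d$ satisfy $y_t(\mu)=y_t(\mu')$ whenever $|\mu-\mu'|<2s_t$. Put $G_t=\{\mu\in G:|y_t(\mu)-\mu|\le w(t)\}$. Then*
$$\frac{\gamma d}4\sum_{t\ge n}\frac{\mathrm{vol}(G_t)}{t^{3/2}w(t)}\le\mathrm{vol}(G^{s_n})-\mathrm{vol}(G).$$

*Proof.* Fix $t$ with $w(t)<\infty$, and call the nonempty level sets of $y_t$ *cells*. Distinct cells are at distance at least $2s_t$. There are thus finitely many, and their open $s$-neighbourhoods are disjoint for $s\le s_t$.

Fix a cell $C$. Put $v=\mathrm{vol}(C^{s_{t+1}})$ and $m=\mathrm{vol}(C\cap G_t)$. The set $C\cap G_t$ lies both in $C^{s_{t+1}}$ and in a ball of radius $w(t)$. Hence $m\le v$ and $m\le\omega_dw(t)^d$, which together give
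$$m\le v^{1-1/d}\,\omega_d^{1/d}\,w(t).$$
The set $C^{s_t}$ is the sum of $C^{s_{t+1}}$ and an open ball of radius $s_t-s_{t+1}$. By Brunn–Minkowski and $(a+b)^d\ge a^d+da^{d-1}b$,
$$\mathrm{vol}(C^{s_t})-v\ge d(s_t-s_{t+1})\,\omega_d^{1/d}v^{1-1/d}\ge d(s_t-s_{t+1})\frac m{w(t)} .$$
Now sum over the cells and use $t^{-1/2}-(t+1)^{-1/2}\ge t^{-3/2}/4$. This gives
$$\mathrm{vol}(G^{s_t})-\mathrm{vol}(G^{s_{t+1}})\ge\frac{\gamma d}4\cdot\frac{\mathrm{vol}(G_t)}{t^{3/2}w(t)} .$$
The inequality is trivial when $w(t)=\infty$. Its left side telescopes over $t$, and $\mathrm{vol}(G^s)\ge\mathrm{vol}(G)$ for every $s>0$. ∎

**Lemma 3.** *Let $B\subset\mathbb R^d$ be a ball of radius $D$. Let $(P_\mu)_{\mu\in B}$ satisfy*
$$\mathrm{TV}(P_\mu^{\otimes t},P_{\mu'}^{\otimes t})\le\kappa\sqrt t\,|\mu-\mu'|\qquad\text{for all }t,\mu,\mu' .$$
*Let an estimator be $\rho$-replicable over this family, with $\rho\le1/16$. Suppose that, when $\mu$ is drawn uniformly from $B$, we have $\mathbb P(|\theta_t-\mu|>w(t))\le1/4$ for each $t\ge n$. Then*
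$$\frac d{32\kappa}\sum_{t\ge n}\frac1{t^{3/2}w(t)}\le4\rho+\Big(1+\frac1{4\kappa D\sqrt n}\Big)^d-1 .$$

*Proof.* Fix the seed $\xi$. Let $c(\mu)$ be the conditional probability that two runs under $P_\mu$ agree forever. It equals the sum of the squared masses of the atoms of the output sequence, so it is at most the largest such mass. Let $G=\{\mu\in B:c(\mu)\ge3/4\}$. For $\mu\in G$, there is a unique sequence $(y_t(\mu))_t$ of probability at least $c(\mu)\ge3/4$.

Suppose that $\mu,\mu'\in G$ and $y_t(\mu)\ne y_t(\mu')$. The event $\{\theta_t=y_t(\mu)\}$ has probability at least $3/4$ under $P_\mu$ and at most $1/4$ under $P_{\mu'}$. Therefore $|\mu-\mu'|\ge1/(2\kappa\sqrt t)$, and Lemma 2 applies with $\gamma=1/(4\kappa)$. The sets $G_t$ are measurable, because $G$ is measurable and $y_t$ is locally constant.

For every $\mu\in B$,
$$\mathbb P(|\theta_t-\mu|\le w(t)\mid\mu,\xi)\le\mathbf 1\{\mu\in G_t\}+4(1-c(\mu)).\tag{4}$$
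Indeed, the right side exceeds $1$ outside $G$. On $G\setminus G_t$, an accurate output must differ from $y_t(\mu)$, which has probability at most $1-c(\mu)$.

Let $q(\xi)$ be the average of $1-c(\mu)$ over $B$. Let $p_t(\xi)$ be the average of the left side of (4). Markov's inequality and (4) give
$$\frac{\mathrm{vol}(G)}{\mathrm{vol}(B)}\ge1-4q(\xi),\qquad\frac{\mathrm{vol}(G_t)}{\mathrm{vol}(B)}\ge p_t(\xi)-4q(\xi).$$
Since $G^{s_n}\subset B^{s_n}$, Lemma 2 yields, for every $m\ge n$,
$$\frac d{16\kappa}\sum_{t=n}^m\frac{p_t(\xi)-4q(\xi)}{t^{3/2}w(t)}\le\Big(1+\frac{s_n}D\Big)^d-1+4q(\xi).$$
Take expectations over $\xi$. We have $\mathbb Eq\le\rho$ and $\mathbb E[p_t-4q]\ge3/4-1/4$. Letting $m\to\infty$ proves the lemma. ∎

*Proof of Theorem 2.* By Pinsker's inequality, the Gaussian family satisfies the hypothesis of Lemma 3 with $\kappa=1/2$ on every ball. Taking $n=1$ and $D\to\infty$ gives $dS(w)/16\le4\rho$.

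For the second claim, assume $w(t)<\infty$ and take two means at distance $3w(t)$. The estimator distinguishes them with both error probabilities at most $\delta$. Bretagnolle–Huber gives $2\delta\ge\frac12e^{-9tw(t)^2/2}$. Since $\ln\frac1{4\delta}\ge\frac12\ln\frac1\delta$ for $\delta\le1/16$, the claim follows. ∎

### Proof of Theorem 3

(a) There are infinitely many updates, and $\sum_k1/z_k<\infty$ by (1). Markov's inequality gives $\mathbb P(|\bar X_{t_k}-\mu|>r_k)\le\sqrt d/z_k$. The claim follows from (2), (3) and the Borel–Cantelli lemma.

(b) Fix $t_0$ and the seed. Let $M$ be the set of means for which, with positive conditional probability, $\theta_t=\theta_t'$ and $|\theta_t-\mu|\le w(t)$ for all $t\ge t_0$. By Fubini's theorem and a countable union over $t_0$, it suffices to show that $M$ is null. All probabilities below are conditional on the seed.

Let $\mu\in M$. The two output sequences are i.i.d., so they can coincide with positive probability only at atoms. There is therefore a sequence $(y_t(\mu))_{t\ge t_0}$ of some probability $a>0$, with $|y_t(\mu)-\mu|\le w(t)$ for all $t\ge t_0$. Choose a rational $q\in(a/3,a/2]$. As $n$ grows, the probability of
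$$F=\{\theta_t=y_t(\mu)\text{ for }t_0\le t\le n\}$$
decreases to $a$. Choose $n$ so that $\mathbb P_\mu(F)\le3q$, and give $\mu$ the label $(n,F,q)$.

For a fixed $n$, distinct events $F$ are disjoint. Each has positive probability under mean $0$, because the laws of $n$ observations are mutually absolutely continuous. Hence there are only countably many labels.

Let $G$ be a bounded set of means sharing a label $(n,F,q)$. Suppose that $\mu,\mu'\in G$, that $t\ge n$, and that $y_t(\mu)\ne y_t(\mu')$. The event $E=F\cap\{\theta_t=y_t(\mu)\}$ depends on the first $t$ observations, and $\mathbb P_\mu(E)\ge2q$. The event that the outputs follow $y(\mu')$ lies in $F\setminus E$, so $\mathbb P_{\mu'}(E)\le3q-2q=q$. Pinsker's inequality gives $|\mu-\mu'|\ge2q/\sqrt t$.

Lemma 2 now applies with $\gamma=q$ and $G_t=G$. Its right side is finite and $S(w)=\infty$, so $\mathrm{vol}(G)=0$. The set $M$ is a countable union of such sets. ∎

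### Proof of Theorem 4

For the upper bound, take $w(t)=b/\sqrt{\min(t,T)}$ with $b=24d\lambda_T/\rho$. Then $S(w)\le(\lambda_T+2)/b\le\rho/(8d)$. Theorem 1 gives $\mathrm{Reg}_T\le b^2\lambda_T$. This covers both Gaussian and Bernoulli observations.

For the lower bound, we may assume that the worst-case regret is finite. Draw $\mu$ uniformly from a ball of radius $D$. Set $w(t)=2(\mathbb E|\theta_t-\mu|^2)^{1/2}>0$ for $t\le T$, and $w(t)=\infty$ afterwards. Markov's inequality verifies the accuracy hypothesis of Lemma 3. Also $\sum_{t\le T}w(t)^2\le4\sup_\mu\mathrm{Reg}_T$. By Hölder's inequality,
$$\Big(\sum_{t=n}^T\frac1t\Big)^3\le\Big(\sum_{t=n}^Tw(t)^2\Big)\Big(\sum_{t=n}^T\frac1{t^{3/2}w(t)}\Big)^2.\tag{5}$$
For Gaussian data, apply Lemma 3 with $n=1$ and let $D\to\infty$. Then (5) gives $\lambda_T^3\le4(64\rho/d)^2\sup_\mu\mathrm{Reg}_T$, as required.

For Bernoulli data, take $B=[1/4,3/4]$. On this interval $\mathrm{KL}\le\frac{16}3(\mu-\mu')^2$, so $\kappa=2$ is valid. With $n=\lceil\rho^{-2}\rceil$, Lemma 3 bounds the last sum in (5) by $288\rho$. For $T\ge\rho^{-4}$, the sum on the left is at least $\ln(T/n)=\Omega(\ln T)$. ∎

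### Proof of Theorem 5

Recall that $V(x)=|\{h:\Delta(h)\le x\}|$, so $1\le V(x)\le N$ for $x\ge0$. We have
$$\mathbb E\hat\Delta_j(h)=\Delta(h)+b_j,\qquad\text{where }b_j=\min_gL(g)-\mathbb E\min_g\hat L_j(g).$$
Jensen's inequality and Hoeffding's bound on an expected maximum give
$$0\le b_j\le\mathbb E\max_g\big(L(g)-\hat L_j(g)\big)\le\sigma_j\sqrt{(\ln N)/2}\le\eta R_j .$$
Changing one observation changes $\hat\Delta_j(h)$ by at most $2/n_j$. By McDiarmid's inequality, for either sign and every $x\ge0$,
$$\mathbb P\Big(\pm\big(\hat\Delta_j(h)-\Delta(h)-b_j\big)\ge x\Big)\le e^{-x^2/(2\sigma_j^2)}.\tag{6}$$

Put $v_j=u_j-b_j$. It is uniform on an interval $I_j\subset[(1+\eta)R_j,4R_j]$ of length $\eta R_j$. Let $h_j^*$ be the first element of $\mathcal C_j^*=\{h:\Delta(h)\le v_j\}$ in the random order. It depends only on $P$ and the seed, so it is the same for both runs.

**Lemma 4.** *With $\Lambda_j=\ln V(5R_j)-\ln V(\eta R_j)$,*
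$$\mathbb P(h_{n_j}\ne h_j^*)\le\frac{32\Lambda_j}{\eta a_j}+Ne^{-a_j^2/2}.$$

*Proof.* We drop the index $j$ and condition on $v$. The first elements of $\mathcal C$ and $\mathcal C^*$ differ exactly when the first element of their union lies in their symmetric difference (Broder 1997). Given the data, this has probability at most $|\mathcal C\triangle\mathcal C^*|/V(v)$.

A hypothesis $h$ lies in the symmetric difference only if $\hat\Delta(h)$ deviates from its mean by at least $|\Delta(h)-v|$ in one specified direction. By (6), the conditional probability of disagreement is at most
$$\min\Big\{1,\ \frac1{V(v)}\sum_he^{-(\Delta(h)-v)^2/(2\sigma^2)}\Big\}.\tag{7}$$
The map $x\mapsto\min\{1,x\}$ is subadditive, so we may bound groups of hypotheses separately. Those with $|\Delta(h)-v|\ge R$ contribute at most $Ne^{-a^2/2}$.

For the rest, put $z_i=\min\{2^i\sigma,R\}$ for $i\ge0$. Group $0$ consists of those with $|\Delta(h)-v|<z_0$. Group $i\ge1$ consists of those with $2^{i-1}\sigma\le|\Delta(h)-v|<z_i$. Each term of group $i$ in (7) is at most $e^{-\beta_i}$, where $\beta_0=0$ and $\beta_i=4^i/8$ for $i\ge1$. Define
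$$x_i(v)=\ln V(v+z_i)-\ln V(v-z_i).$$
This is finite because $v-z_i\ge\eta R>0$. The size of group $i$ is at most
$$V(v+z_i)-V(v-z_i)\le V(v)\big(e^{x_i(v)}-1\big).$$
The convex function $x\mapsto e^{-\beta}(e^x-1)$ vanishes at $0$ and equals $1$ at $\ln(1+e^\beta)$. Group $i$ therefore contributes at most
$$\min\big\{1,e^{-\beta_i}(e^{x_i(v)}-1)\big\}\le\frac{x_i(v)}{\ln(1+e^{\beta_i})}\le8\cdot4^{-i}x_i(v).$$

It remains to average over $v$. For any non-decreasing $f$,
$$\int_p^q\big(f(v+z)-f(v-z)\big)\,dv=\int_{q-z}^{q+z}f-\int_{p-z}^{p+z}f\le2z\big(f(q+z)-f(p-z)\big).$$
All the arguments $v\pm z_i$ lie in $[\eta R,5R]$. Taking $f=\ln V$ gives $\int_Ix_i(v)\,dv\le2^{i+1}\sigma\Lambda$. The average contribution of all the groups is thus at most
$$\frac1{\eta R}\sum_{i\ge0}8\cdot4^{-i}\cdot2^{i+1}\sigma\Lambda=\frac{32\Lambda}{\eta a}.\qquad∎$$

**Lemma 5.** *We have $\sum_j\Lambda_j\le8\eta^{-2}\ln N$ and $\sum_jNe^{-a_j^2/2}\le\rho/4$.*

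*Proof.* Since $a_{j+1}-a_j\le2$ and $A\ge24/\eta$, we have $a_{j+1}/a_j\le e^{\eta/12}$. Also $\sigma_{j+1}/\sigma_j\le(1+\eta)^{-1/2}\le e^{-\eta/3}$. Hence $R_{j+1}\le e^{-\eta/4}R_j$.

Let $m=\lceil(4/\eta)\ln(5/\eta)\rceil$, which is at most $8/\eta^2$. Then $5R_{j+m}\le\eta R_j$, so
$$\Lambda_j\le\ln V(5R_j)-\ln V(5R_{j+m}).$$
Along each residue class of $j$ modulo $m$, these terms telescope to at most $\ln N$. This proves the first claim.

For the second, $a_j^2\ge A^2+2(1+\eta)\ln j$ and $\sum_jj^{-1-\eta}\le2/\eta$. The sum is thus at most $(2N/\eta)e^{-A^2/2}$. This is at most $\rho/4$, because
$$\ln\frac{8N}{\eta\rho}\le\ln N+\frac8{\eta\rho}\le A\le\frac{A^2}2.\qquad∎$$

*Proof of Theorem 5.* By Lemmas 4 and 5,
$$\mathbb P(h_{n_j}\ne h_j^*\text{ for some }j)\le\frac{256\ln N}{\eta^3A}+\frac\rho4=\frac\rho2.\tag{8}$$
Applying (8) to both runs proves replicability.

Let $n_j\le t<n_{j+1}$. Then $t\le(1+\eta)n_j$. Since $n_j\ge(1+\eta)^{j-1}$, we also have $j\le(2/\eta)\ln(et)$. Consequently,
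$$u_j\le\frac{(1+3\eta)\sqrt{1+\eta}}{\sqrt t}\Big(A+2\sqrt{\ln(2/\eta)}+\sqrt{2(1+\eta)\ln\ln(et)}\Big)\le\bar\epsilon(t).$$
The last step uses $(1+3\eta)(1+\eta)\le1+7\eta$ and $2\sqrt{\ln(2/\eta)}\le A/100$. Outside the event in (8), we get $\Delta(h_t)=\Delta(h_j^*)\le u_j\le\bar\epsilon(t)$.

Finally, apply (6) with $x=R_j+\sigma_j\sqrt{2\ln(1/\delta)}$, and take a union bound over $h$ and $j$. By Lemma 5, the total failure probability is at most $\delta\sum_jNe^{-a_j^2/2}\le\delta$. On the complementary event, $\hat\Delta_j(h_t)\le u_j$ implies
$$\Delta(h_t)\le u_j+R_j+\sigma_j\sqrt{2\ln(1/\delta)}\le2\bar\epsilon(t)+2\sqrt{\ln(1/\delta)/t}.\qquad∎$$

### Proof of Theorem 6

(a) We turn the learner into a sequential test, and then use a change of measure in the manner of Farrell (1964).

Let hypotheses and observations take values in $\{-1,+1\}$, with $\ell(h,x)=(1-hx)/2$. If the observations have mean $m$, the wrong sign has excess risk $|m|$. Suppose that the claim fails. Then there is $c\in(0,1)$ such that $\epsilon(t)<c\sqrt{2\ln\ln t/t}$ for all large $t$. For large $k$, put
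$$T_k=k!,\qquad m_k=c\sqrt{2\ln\ln T_k/T_k}.$$
Note that $\ln\ln T_k=(1+o(1))\ln k$.

Let $Y=(Y_t)$ be the outputs of an auxiliary run, with seed $\xi$, on an independent stream of mean $0$. Let $\tau=\inf\{t:h_t\ne Y_t\}$. Let $\mathbb P$ be the law under which the main stream also has mean $0$. Replicability gives $\mathbb P(\tau<\infty)\le\rho$.

Under a second law $\mathbb Q_k$, let $(\xi,Y)$ have the same distribution as before. Given $(\xi,Y)$, let the main stream be i.i.d. with mean $-Y_{T_k}m_k$. On $\{\tau>T_k\}$, the output $h_{T_k}$ has the wrong sign. Each of the two values of $Y_{T_k}$ contributes probability at most $\delta$, so $\mathbb Q_k(\tau>T_k)\le2\delta$.

The event $\{\tau\le T_{k-1}\}$ depends only on $(\xi,Y)$ and the first $T_{k-1}$ observations. Since $T_{k-1}m_k^2\to0$, Pinsker's inequality gives $\mathbb Q_k(\tau\le T_{k-1})\le\rho+o(1)$. Hence the events $E_k=\{T_{k-1}<\tau\le T_k\}$ satisfy
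$$\mathbb Q_k(E_k)\ge1-2\delta-\rho-o(1).$$

Let $Z_k$ be the log-likelihood ratio of $\mathbb Q_k$ to $\mathbb P$ on $(\xi,Y,X_1,\ldots,X_{T_k})$. Under $\mathbb Q_k$, it is a sum of $T_k$ i.i.d. terms, each with mean $(1+o(1))m_k^2/2$ and variance $O(m_k^2)$. Its mean is thus $(c^2+o(1))\ln k$, and its variance is $O(\ln k)$. As $c^2<c$, Chebyshev's inequality gives $\mathbb Q_k(Z_k>c\ln k)\to0$. Therefore
$$\mathbb P(E_k)\ge k^{-c}\,\mathbb Q_k\big(E_k\cap\{Z_k\le c\ln k\}\big)\ge k^{-c}\big(1-2\delta-\rho-o(1)\big).$$
The right side has an infinite sum, whereas the events $E_k$ are disjoint. This is a contradiction.

(b) Put $M=100$, $N_0=2M^2+1$ and $d=\lfloor\ln N/\ln N_0\rfloor$. Let $\mathcal H$ be the grid of spacing $1/M$ in $[-M,M]^d$, padded with duplicates to size $N$. An observation is a triple $(\alpha,i,z)\in[0,\frac12]\times\{1,\ldots,d\}\times\{-1,+1\}$. Writing $h^{(i)}$ for the $i$th coordinate of $h$, define
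$$\ell(h,(\alpha,i,z))=\frac12+\frac{\alpha(h^{(i)})^2-2h^{(i)}z}{2M^2}\in[0,1].$$

Fix $t\ge(\ln N)^3/\rho^2$ and set $\alpha=d/(20\rho\sqrt t)$. Then $\alpha\sqrt d\le1/20$. Let $B$ be the centred ball of radius $D=\sqrt d$. For $\mu\in B$, let $P_\mu$ have this fixed value of $\alpha$, a uniform index $i$, and $\mathbb E[z\mid i]=\alpha\mu^{(i)}$. Bounding KL by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_\mu,P_{\mu'})\le2\alpha^2|\mu-\mu'|^2/d .$$
The family therefore satisfies the total variation hypothesis of Lemma 3 with $\kappa=\alpha/\sqrt d$. A direct computation gives
$$\Delta(h)=\frac{\alpha}{2M^2d}\Big(|h-\mu|^2-\mathrm{dist}(\mu,\mathcal H)^2\Big).$$

Draw $\mu$ uniformly from $B$. Each coordinate has fourth moment $3d^2/((d+2)(d+4))\le3$. A real number $x$ has squared distance at most $(\frac14+x^4)/M^2$ from the one-dimensional grid. Hence $\mathbb E\,\mathrm{dist}(\mu,\mathcal H)^2\le4d/M^2$. By Markov's inequality, with probability at least $7/8$,
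$$\mathrm{dist}(\mu,\mathcal H)^2\le32d/M^2\le d/288 .$$

Suppose that $\epsilon(t)\le\alpha/(576M^2)$. Then $|h_t-\mu|^2\le d/144$ with probability at least $3/4$. The estimator that outputs $0$ before time $t$, and $h_t$ from then on, is $\rho$-replicable. Apply Lemma 3 to it with $n=t$ and constant radius $D/12$. With $x=d/(4\alpha\sqrt t)=5\rho\le1$, we obtain
$$3x\le4\rho+(1+x/d)^d-1\le4\rho+2x .$$
This says $5\rho\le4\rho$, a contradiction. Thus $\epsilon(t)>\alpha/(576M^2)$. Since $d\ge\ln N/(2\ln N_0)$, the claim follows. ∎
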